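# THE QUASICONVEX ENVELOPE OF A COERCIVE POLYNOMIAL NEED NOT BE COMPUTABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $p>0$, $n\ge2$, and a sufficiently large $m$, we construct a polynomial $f:\mathbb R^{m\times n}\to\mathbb R$ with integer coefficients and $f(F)\ge|F|^p$ whose quasiconvex and rank-one convex envelopes have non-computable values at $F=0$. For this density no algorithm produces lower bounds that converge to $f^{qc}(0)$, and finite element energies converge to it without any computable rate. For a second such polynomial, the envelopes cannot be computed even up to a constant factor. The degrees of both polynomials are much larger than $p$.

## 1. Introduction

Let $\Omega=(0,1)^n$ and let $f:\mathbb R^{m\times n}\to[0,\infty)$ be continuous. The effective energy of a material that forms microstructure under a mean deformation gradient $F$ is the infimum in the problem

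$$(M)\qquad\text{Minimize}\quad\int_\Omega f(F+\nabla u)\,d\xi\quad\text{among }u\in W^{1,\infty}_0(\Omega;\mathbb R^m).$$

This infimum is the quasiconvex envelope $f^{qc}(F)$. It lies between the polyconvex envelope $f^{pc}(F)$ and the rank-one convex envelope $f^{rc}(F)$, see [Da, M]. Bartels [Ba1] gave an algorithm with error estimates for the lower bound $f^{pc}$. His motivation was the remark that $f^{qc}$ is in general beyond the reach of computation, even approximate computation. The only growth condition in his analysis is

$$f(F)\ge c_f|F|^p-c_f',\tag{1.1}$$

and his stopping criterion is eventually satisfied if $p>\min\{m,n\}$.

We show that, under (1.1) and for large $m$, this remark is literally true. There is a polynomial with integer coefficients for which the single number $f^{qc}(0)$ encodes the halting problem. The same holds for $f^{rc}(0)$. In contrast, $f^{pc}(0)$ is an algebraic number for every nonnegative polynomial with integer coefficients.

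Several positive results are available. Schemes for $f^{rc}$ are analysed in [Do, DW, Ba2] under hypotheses that confine the computation to a bounded set of matrices. Convergence of discontinuous Galerkin methods for relaxed problems is proved in [GKMV]. For polynomial densities, semidefinite programming has recently been applied to $f^{pc}$ [FHKMW], and to $f^{qc}$ when $f$ is convex in the Cauchy–Green tensor [HKKS]. Our result shows that no computable hierarchy of lower bounds converges to $f^{qc}$ for all coercive polynomials. The best known structural obstruction is Kristensen's theorem that quasiconvexity is not a local condition [Kr], which does not exclude approximation. A counterpart of our result in another field is the existence of subshifts of finite type with non-computable entropy [HM].

The proof lets a sequence of laminations run a counter machine. The gradients grow along the run while their volume fractions decay so fast that the $p$-th moment hardly changes. We prove that every test function of moderate energy has to follow the run. Since its gradient is bounded, it can only start runs that end. A second sequence of laminations offers all inputs in turn, and energy is saved at exactly those inputs on which the machine halts.

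The laminations are staircase laminates in the sense of [F, CFM]. Simulating machines by piecewise affine maps is a standard device, see [KCG]. The estimate for general test functions rests on an inequality of Šverák [S] for Hessians, which was carried over to non-symmetric gradients in [FZ]. We place the states of the machine on a paraboloid, so that this inequality can be applied to one state at a time.

Section 2 states the results and Section 3 collects tools. The density is constructed in Section 4. Section 5 treats arbitrary test functions, and Section 6 completes the proofs.

## 2. Approximation Schemes and Main Results

A *splitting* replaces an atom $\delta_G$ of a probability measure by $(1-\varrho)\delta_{G^\circ}+\varrho\,\delta_{G'}$, where $0<\varrho<1$, $G=(1-\varrho)G^\circ+\varrho G'$, and $\operatorname{rank}(G'-G)\le1$. Let $\mathcal N^{rc}_j(F)$ be the set of measures obtained from $\delta_F$ by at most $j$ splittings. Let $\mathcal N^{qc}_j(F)$ be the set of distributions of $F+\nabla u$, where $u\in W^{1,\infty}_0(\Omega;\mathbb R^m)$ is affine on each simplex of the Kuhn triangulation with mesh size $2^{-j}$.

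Throughout, $*$ stands for either $qc$ or $rc$. The usual approximations from above are

$$f^*_j(F):=\inf\Big\{\int f\,d\nu:\ \nu\in\mathcal N^*_j(F)\Big\}.$$

They decrease to $f^*(F)$ as $j\to\infty$, see [Da, Chapter 6]. A real number is *computable* if some algorithm, given $j$, returns a rational number within $2^{-j}$ of it.

**Theorem A.** *For every $p>0$ there is $m_0$ with the following property. For all $m\ge m_0$ and $n\ge2$ there is a polynomial $f:\mathbb R^{m\times n}\to\mathbb R$ with integer coefficients and $f(F)\ge|F|^p$ such that neither $f^{qc}(0)$ nor $f^{rc}(0)$ is computable. Each of these two numbers is Turing equivalent to the halting problem.*

**Corollary 2.1.** *Let $f$ be as in Theorem A.*

*(i) The numbers $f^{qc}(0)$ and $f^{rc}(0)$ are transcendental, whereas $f^{pc}(0)$ is algebraic.*

*(ii) If an algorithm lists rational lower bounds for $f^*(0)$, their supremum is strictly smaller than $f^*(0)$.*

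*(iii) For every computable sequence of rationals $\varepsilon_j\to0$, we have $f_j^*(0)-f^*(0)>\varepsilon_j$ for infinitely many $j$.*

If the matrix is part of the input, even the order of magnitude of the envelope cannot be found.

**Theorem B.** *For $p,m,n$ as in Theorem A there is a polynomial $\tilde f:\mathbb R^{m\times n}\to\mathbb R$ with integer coefficients and $\tilde f(F)\ge|F|^p$ such that no computable function $\Lambda:\mathbb Q^{m\times n}\to\mathbb Q$ and no constant $c>0$ satisfy*

$$c^{-1}\tilde f^{qc}(F)\le\Lambda(F)\le c\,\tilde f^{rc}(F)\qquad\text{for all }F\in\mathbb Q^{m\times n}.$$

**Remark 2.1.** The proofs use that the degree is much larger than $p$, and that $m$ is large. We make no claim about densities that also satisfy $f(F)\le c(1+|F|^p)$, or about $m\le3$.

## 3. Preliminaries

We write $|\cdot|$ for the Frobenius norm, $|\cdot|_\infty$ for the maximum norm, and $t_\pm=\max\{\pm t,0\}$. It suffices to treat even integers $p\ge4$. We set

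$$g(F):=1+|F|^p.$$

Finite rank-one convex functions are continuous. Every measure in $\mathcal N_j^{rc}(F)$ is a weak limit of distributions of $F+\nabla u_i$, with $(u_i)$ bounded in $W^{1,\infty}_0(\Omega;\mathbb R^m)$. See [Da, M] for both facts.

The first lemma is a form of Šverák's inequality [S]. We recall the argument.

**Lemma 3.1.** *Let $n=2$. Let $\bar M\in\mathbb R^{2\times2}$ be symmetric and not negative definite, let $\phi\in W^{2,2}_{loc}(\mathbb R^2)$ be $\mathbb Z^2$-periodic, and set $M=\bar M+D^2\phi$. Then*

$$\int_{\Omega\cap\{M<0\}}\det M\,d\xi+(\det\bar M)_-\le\int_\Omega(\det M)_-\,d\xi.$$

*Proof.* Since $\int_\Omega\det M=\det\bar M$, it suffices to show that $\int_{\Omega\cap\{M>0\}}\det M\ge(\det\bar M)_+$. This is trivial unless $\bar M>0$. The integrand is a continuous function of $M$ with quadratic growth, so we may take $\phi$ smooth.

For each $v\in\mathbb R^2$ the function $\frac12\bar M\xi\cdot\xi+\phi(\xi)-v\cdot\xi$ attains its minimum. Hence $\xi\mapsto\bar M\xi+\nabla\phi(\xi)$ maps $\{M\ge0\}\subseteq\mathbb R^2/\mathbb Z^2$ onto $\mathbb R^2/\bar M\mathbb Z^2$. The area formula gives the claim. □

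*Semialgebraic* always means definable by a first-order formula over $\mathbb R$ with rational coefficients. We use three standard results.

- Quantifiers can be eliminated by an algorithm (Tarski–Seidenberg). In particular, a finite infimum of a semialgebraic function is an algebraic number that can be computed from the defining formula.
- A closed semialgebraic set has the form $\bigcup_i\bigcap_j\{q_{ij}\le0\}$, with finitely many integer polynomials $q_{ij}$ [PD, Section 2.4].
- A continuous semialgebraic function on a closed semialgebraic set is bounded by a polynomial [BCR, Proposition 2.6.2].

Let $\mathcal M$ be the smallest class of functions on $\mathbb R^{l\times2}$ that contains all nonnegative integer polynomials, contains $q_+^2$ for every integer polynomial $q$, and is closed under sums, products, and minima. Let $\iota:\mathbb R^{l\times2}\to\mathbb R^{m\times n}$ denote extension by zero. The next lemma allows us to work in $\mathcal M$.

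**Lemma 3.2.** *(i) Let $K\subseteq U\subseteq\mathbb R^{l\times2}$ be semialgebraic, with $K$ closed and $U$ open, and let $q$ be a polynomial. There is $\pi\in\mathcal M$ with $\pi=0$ on $K$ and $\pi\ge q$ outside $U$.*

*(ii) Let $h\in\mathcal M$ with $h\ge g$. There is $m_0$ such that for all $m\ge m_0$ and $n\ge2$ some integer polynomial $f$ on $\mathbb R^{m\times n}$ satisfies $f\ge c|\cdot|^p-1$ with $c>0$, and*

$$f^{qc}\circ\iota=h^{qc},\qquad f^{rc}\circ\iota=h^{rc}.$$

*Proof.* (i) Write $K$ in the above form. The function $\prod_i\sum_j(q_{ij})_+^2$ vanishes exactly on $K$, so its reciprocal is bounded by a polynomial outside $U$. Multiply the function by $L(1+|F|^2)^L$ with a large integer $L$.

(ii) For an integer $k>\deg q$ and numbers $h_1,h_2\ge0$ we have

$$q_+^2=\min_{z\in\mathbb R}(q+z^{2k})^2,\qquad\min\{h_1,h_2\}=\min_{z\in\mathbb R}\big[h_2+(1-z^2)^2(h_1-h_2+z^2h_2)\big].$$

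Indeed, the bracket equals $h_1$ at $z=0$ and $h_2$ at $z=1$. It dominates a convex combination of $h_1$ and $h_2$ if $z^2\le1$, and it dominates $h_2$ otherwise.

Using a new variable for each application, we obtain $h(F)=\min_zf_0(F,z)$ for an integer polynomial $f_0$ that is even in the vector $z$. For some integer $L\ge1$ there is always a minimizer with $|z|^p\le Lg(F)$.

Regard the components of $z$ and one further variable $z_0$ as the first entries of new rows. Let $Y$ collect all other new entries, and set

$$f:=f_0(F,z)+\big(|z|^p+z_0^p-Lg(F)\big)^2+|Y|^p.$$

The growth bound follows from $f_0\ge g$ and $t^2\ge t/(2L)-1$.

The function $h^*(F)$, regarded as a function on $\mathbb R^{m\times n}$, is a minorant of $f$. It is quasiconvex, by Fubini's theorem, or rank-one convex, respectively. Hence $f^*\circ\iota\ge h^*$. Conversely, splitting $\iota F$ into the two matrices with $Y=0$ and optimal $\pm(z,z_0)$ shows that $f^*\circ\iota\le h$. The function $f^*\circ\iota$ is again quasiconvex, as periodic test functions of two variables show, or rank-one convex, respectively. Hence $f^*\circ\iota\le h^*$. □

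## 4. Construction of the Energy Density

In Sections 4 and 5 we take $n=2$.

### 4.1. The machine and the constants

A counter machine has finitely many counters with values in $\mathbb N_0$, and instructions $0,\dots,J$. Instruction $J$ halts. Every other instruction either increases a counter and jumps, or tests a counter, decreases it if it is positive, and jumps according to the test. A configuration is a vector $c=(c_0,\dots,c_{d-2})\in\mathbb Z^{d-1}$, where $c_0$ is the instruction number. The input $k$ corresponds to $c^k=(0,k,0,\dots,0)$.

By [Mi] we can fix a machine for which

$$\mathcal H:=\{k\ge1:\text{the machine halts on input }k\}$$

is Turing equivalent to the halting problem. We may assume that $J>0$ and that no jump leads to instruction $0$.

One step of the machine adds one of finitely many vectors to $c$. We extend it to a semialgebraic map $\psi$ of $\mathbb R^{d-1}$ by reading $c_0\in[j-\frac12,j+\frac12)$ as instruction $j$, and $c_i<\frac12$ as an empty counter. We put $\psi(c)=c$ if $c_0\notin[-\frac12,J-\frac12)$. For every configuration $c$,

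$$\psi(c+\Delta)=\psi(c)+\Delta\qquad\text{if }|\Delta|_\infty\le\tfrac14.\tag{4.1}$$

Define

$$\epsilon=\frac1{10p},\quad N=2000p,\quad\kappa=72+22d,\quad r=8N\kappa,\quad Q=2(3r+100p+81).$$

Finally, let $s_0$ be a sufficiently large power of $2^{N^2}$. Constants in $O(\cdot)$ depend only on $p$ and the machine. We absorb them into powers of numbers $s\ge s_0$ without further comment.

### 4.2. Labels

A *label* is a point

$$x=(s^{20},s^{19}c)\in\mathbb R^d\qquad\text{with }s\ge s_0,\quad c\in\mathbb R^{d-1},\quad|c|_\infty\le s.$$

We call $s$ its *level* and write $c=c(x)$. The label is *initial* if $|c_0|\le\frac14$ and *final* if $c_0\ge J-\frac12$.

We define semialgebraic maps $\Phi$ and $\Psi$ on the set of labels. Both replace $s$ by $s^{1+1/N}$. The map $\Phi$ increases $c_1$ by one, and $\Psi$ replaces $c$ by $\psi(c)$.

For labels $x,y$ and $\alpha=(z,t)\in\mathbb R^d\times\mathbb R$, set

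$$e(x)=(x,|x|^2),\qquad\ell_y(\alpha)=t-2y\cdot z+|y|^2,\qquad\|\alpha\|_s=s^{-20}|z|+s^{-40}|t|.$$

Thus $\ell_y$ is affine and $\ell_y(e(x))=|x-y|^2$. From now on $s$ is the level of $x$ and $\sigma$ is the level of $y$. We say that

- $x$ is a *neighbour* of $y$ if $|x-y|\le\sigma^{17}$;
- $\alpha$ lies *near* $x$ if $\|\alpha-e(x)\|_s\le s^{-7}$;
- $\alpha$ lies *at* $x$ if $\|\alpha-e(x)\|_s\le s^{-14}$;
- $\alpha$ is *deep* if $\ell_y(\alpha)\ge\sigma^{30}$ for every label $y$.

With $\theta(x)=s^{-10}$ and $\tau(x)=s^{-8}$, define functions of the label by

$$a=(1-\theta)e+\theta\,(e\circ\Phi),\qquad b=(1-\tau)e+\tau\,(e\circ\Psi),\qquad w=a+b-e.$$

If $x'$ arises from $x$ by at most three applications of $\Phi$ and $\Psi$, its level is at most $s^{1+4/N}$. Since $160/N<\epsilon$,

$$\|e(x')\|_s\le s^\epsilon.\tag{4.2}$$

In particular, in the norm $\|\cdot\|_s$, the vectors $a(x),b(x),w(x)$ are within $O(s^{-8+\epsilon})$ of $e(x)$, and $w(x)$ is within $O(s^{-10+\epsilon})$ of $b(x)$.

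**Lemma 4.1.** *(i) If $x$ is a neighbour of $y$, then*

$$|s/\sigma-1|\le\sigma^{-3},\qquad|c(x)-c(y)|_\infty\le3\sigma^{-2},\qquad|\ell_y(\alpha)-\ell_y(\beta)|\le O(\sigma^{40})\|\alpha-\beta\|_s.$$

*(ii) If $x$ is not a neighbour of $y$ and $\alpha$ lies near $x$, then $\ell_y(\alpha)\ge\sigma^{30}$.*

*(iii) The vector $a(x)$ is deep, and so is every $\alpha$ with $\|\alpha-b(x)\|_s\le s^{-9}$.*

*Proof.* (i) The first coordinate gives $|(s/\sigma)^j-1|\le\sigma^{-3}$ for $1\le j\le20$. The other coordinates then give $|c(x)-c(y)|_\infty\le s\sigma^{-3}+\sigma^{-2}$. The last estimate follows from $|y|=O(\sigma^{20})$.

(ii) We have $\ell_y(\alpha)\ge|x-y|^2-s^{33}-2|y|s^{13}$. If $s\le2\sigma$, this is at least $\sigma^{34}-O(\sigma^{33})$. Otherwise it is at least $s^{40}/4-O(s^{33})$.

(iii) The vectors in question lie near $x$. By (ii) we may assume that $x$ is a neighbour of $y$. Then

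$$\ell_y(a(x))\ge s^{-10}|\Phi x-y|^2\ge\tfrac14s^{30+40/N}\ge\sigma^{30}.$$

In the same way $\ell_y(b(x))\ge\sigma^{32}$. By (i), the perturbation changes this value by $O(\sigma^{31})$. □

### 4.3. Legal matrices

Let $l=8(d+1)$. We divide a matrix in $\mathbb R^{l\times2}$ into four *registers*, each consisting of $d+1$ blocks of size $2\times2$. For $\alpha,\beta\in\mathbb R^{d+1}$, let $[\alpha,\beta]$ be the register with blocks $\operatorname{diag}(\alpha_j,\beta_j)$. We call $\alpha$ and $\beta$ its *entries*. A matrix is *diagonal* if all four registers have this form.

A register $[\alpha,\beta]$ may be given

- type $A(x)$ if both entries lie at $x$;
- type $B(x)$ if one entry lies near $x$ and the other is deep and has norm at most $s^{41}$;
- type *idle* if both entries are deep.

A register of type $A(x)$ or $B(x)$ is *marked by* $x$. The *rule* $(i,j,T)$ states that if register $i$ has type $B(x)$, then register $j$ is marked by $Tx$.

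**Definition 4.1.** A diagonal matrix is *legal* if each register can be given one type in such a way that the rules

$$(1,2,\Phi),\qquad(2,1,\mathrm{id}),\qquad(2,4,\mathrm{id}),\qquad(4,3,\mathrm{id}),\qquad(3,4,\Psi)\tag{4.3}$$

hold. The last rule is waived if $x$ is final.

The set $\mathcal L$ of legal matrices is semialgebraic.

### 4.4. Two staircases

Changing only first entries of a diagonal matrix $G$ changes only its first column, and similarly for second entries. Such a change $G\to G'$ and a weight $\varrho$ determine a splitting. We call $G'$ its *rare* outcome and

$$G^\circ=G+\frac{\varrho}{1-\varrho}(G-G')$$

its *common* outcome.

Suppose that $\varrho\le s^{-8}$ and $x'\in\{x,\Phi x,\Psi x\}$, and that an entry $\alpha=e(x)+O(s^{-8+\epsilon})$ is changed to $\alpha'=e(x')+O(s^{-8+\epsilon})$. By (4.2), the corresponding entry of the common outcome is

$$\alpha^\circ=\alpha+\varrho\,\big(e(x)-e(x')\big)+O(s^{-15}).\tag{4.4}$$

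All errors here are measured in $\|\cdot\|_s$.

Let $x$ be an initial label. In the following, plain symbols are evaluated at $x$, subscripts $1,2$ mean evaluation at $\Phi x,\Phi^2x$, and primes mean evaluation at $\Psi x,\Psi^2x$. Define

$$C(x):=\big([a,e],\,[e,a_1],\,[w,b],\,[a,b]\big).$$

Table 1 defines five splittings by their rare outcomes. The splitting S1 acts on $C(x)$, and S2 acts on the rare outcome of S1. We denote the common outcome of S1 by $P(x)$. The splitting S3 acts on $P(x)$, and S4 and S5 each act on the preceding rare outcome. An entry of a rare outcome that keeps its symbol is left unchanged.

A dot marks an error $O(s^{-15})$ in the norm $\|\cdot\|_s$, where $s$ is the level of the label concerned. Moreover, $\tilde e=e+O(s^{-8+\epsilon})$ and $\tilde b=b+O(s^{-10+\epsilon})$. Every changed entry of a common outcome follows from (4.4). For example, $w+\theta(e-e_1)=b$.

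| | column, weight | outcome | register 1 | register 2 | register 3 | register 4 |
|---|---|---|---|---|---|---|
| S1 | $1,\ \theta$ | rare | $[a_1,e]$ | $[e_1,a_1]$ | $[w_1,b]$ | $[a_1,b]$ |
| | | common, $P(x)$ | $[\dot e,e]$ | $[\tilde e,a_1]$ | $[\dot b,b]$ | $[\dot e,b]$ |
| S2 | $2,\ \theta_1$ | rare, $C(\Phi x)$ | $[a_1,e_1]$ | $[e_1,a_2]$ | $[w_1,b_1]$ | $[a_1,b_1]$ |
| | | common | $[a_1,\tilde e]$ | $[e_1,\dot e_1]$ | $[w_1,\tilde b]$ | $[a_1,\tilde b]$ |
| S3 | $2,\ \tau$ | rare | $[\dot e,e]$ | $[\tilde e,a_1]$ | $[\dot b,e]$ | $[\dot e,b']$ |
| | | common | $[\dot e,e]$ | $[\tilde e,a_1]$ | $[\dot b,\dot b]$ | $[\dot e,\dot e]$ |
| S4 | $1,\ \tau$ | rare | $[\dot e,e]$ | $[a,a_1]$ | $[b',e]$ | $[e',b']$ |
| | | common | $[\dot e,e]$ | $[\tilde e,a_1]$ | $[\dot e,e]$ | $[\tilde e,b']$ |
| S5 | $2,\ \tau'$ | rare | $[\dot e,e]$ | $[a,a_1]$ | $[b',e']$ | $[e',b'']$ |
| | | common | $[\dot e,e]$ | $[a,a_1]$ | $[b',\tilde e]$ | $[e',\dot e']$ |

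TABLE 1. The five splittings.

By Lemma 4.1(iii), all entries written with the letters $a,b,w$ are deep. By (4.2), the norm bound in type $B$ is satisfied. This gives the types in Table 2.

| matrix | register 1 | register 2 | register 3 | register 4 |
|---|---|---|---|---|
| $C(x)$ | $B(x)$ | $B(x)$ | idle | idle |
| $P(x)$ | $A(x)$ | $B(x)$ | idle | $B(x)$ |
| S2, common | $B(x)$ | $A(\Phi x)$ | idle | idle |
| S3, common | $A(x)$ | $B(x)$ | idle | $A(x)$ |
| S4, common | $A(x)$ | $B(x)$ | $A(x)$ | $B(x)$ |
| S5, common | $A(x)$ | idle | $B(x)$ | $A(\Psi x)$ |
| S5, rare | $A(x)$ | idle | $B(\Psi x)$ | $B(\Psi x)$ |

TABLE 2. Types of the registers.

The common outcomes of S2–S5 are therefore legal.

After S5, registers 3 and 4 have the form they had before S4, with $\Psi x$ in place of $x$. We can thus repeat S4 and S5 in these two registers with the labels $\Psi x,\Psi^2x,\dots$, leaving registers 1 and 2 unchanged. All common outcomes are legal. The rare outcome of S5 is legal as soon as the label in its registers 3 and 4 is final. We then stop, and say that *the run from $P(x)$ ends*. By (4.1), this happens whenever $|c(x)-c^k|_\infty\le\frac14$ for some $k\in\mathcal H$.

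**Lemma 4.2.** *Let $|\Delta|\le2$. Let $\nu$ be the measure obtained from $G=C(x)$ by S1 and S2, or from $G=P(x)$ by a run that ends. Then*

$$\int g(F+\Delta)\,d\nu(F)\le1.1\,g(G+\Delta).$$

*In the first case, the atom $C(\Phi x)$ contributes at most $0.1\,g(G+\Delta)$.*

*Proof.* Consider a splitting of Table 1 performed with a label of level $s$. The matrix that is split has norm at least $s^{40}/2$. By (4.2), this matrix and the rare outcome have norm $O(s^{40+\epsilon})$. The weight is at most $s^{-8}$.

Relative to the value of $g(\cdot+\Delta)$ before the splitting, the rare outcome therefore contributes $O(s^{-8+p\epsilon})$. The common outcome contributes at most $1+O(s^{-8+\epsilon})$. So the integral grows by a factor of at most $1+s^{-7}$. Each label is used at most three times, and the levels of successive labels at least double. Both assertions follow. □

### 4.5. The density

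Let $\mathcal C$ and $\mathcal P$ be the sets of all $C(x)$ and $P(x)$ with $x$ initial. Define the semialgebraic sets

$$\begin{aligned}K_1&=\{\operatorname{dist}(F,\mathcal L)\le2\},&U_1&=\{\operatorname{dist}(F,\mathcal L)<3\},\\K_2&=\{\operatorname{dist}(F,\mathcal P)\le1\},&U_2&=\{\operatorname{dist}(F,\mathcal P)<2\},\\K_3&=\Big\{\operatorname{dist}(F,\mathcal C)\le1-\tfrac2{1+|F|}\Big\},&U_3&=\Big\{\operatorname{dist}(F,\mathcal C)<1-\tfrac1{1+|F|}\Big\},\end{aligned}$$

and $U=U_1\cup U_2\cup U_3$. Lemma 3.2(i) provides $\pi_j\in\mathcal M$ with $\pi_j=0$ on $K_j$ and $\pi_j\ge2g+|F|^Q$ outside $U_j$. We set

$$h:=\min\{g+\pi_1,\ 2g+\pi_2,\ 3g+\pi_3\}\in\mathcal M.$$

Then $h\ge g$ everywhere, and $h\ge|F|^Q$ outside $U$.

For $k\ge1$, let $Z_k$ be the closure of the union of $U_3\setminus(U_1\cup U_2)$ and

$$\big\{F\notin U_1:\ |F-P(x)|<2\text{ for a label }x\text{ with }|c(x)-c^k|_\infty\le\tfrac14\big\}.$$

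**Proposition 4.1.** *If $k\in\mathcal H$, then $h^{rc}\le h-\frac12$ on $Z_k$.*

*Proof.* By continuity, it suffices to consider the two sets whose union is dense in $Z_k$.

Let $F=P(x)+\Delta$ belong to the second set. Then $h(F)\ge2g(F)$. Translate the run from $P(x)$ by $\Delta$. All atoms of the resulting measure lie in $K_1$, where $h=g$. Lemma 4.2 gives $h^{rc}(F)\le1.1\,g(F)$.

Let $F=C(x)+\Delta$ belong to the first set, with $|\Delta|<1-1/(1+|F|)$. Then $h(F)\ge3g(F)$. Translate S1 and S2 by $\Delta$. The two common outcomes lie in $K_2$ and $K_1$, where $h\le2g$.

The remaining atom is $F'=C(\Phi x)+\Delta$. It satisfies $1+|F'|\ge2(1+|F|)$, because $|F|=O(|a_1|)$, $|F'|\ge|a_2|-2$, and $|a_2|/|a_1|$ is large. Hence $F'\in K_3$ and $h(F')\le3g(F')$. Lemma 4.2 gives $h^{rc}(F)\le2.3\,g(F)$. Since $g\ge1$, the proposition follows. □

## 5. Estimates for Arbitrary Test Functions

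A *template* of a matrix $F\in U$ is a diagonal matrix together with types for its registers, chosen as follows.

- For $F\in U_1$, it is any legal matrix at distance less than $3$, with types that satisfy the rules.
- For $F\in U_2\setminus U_1$, it is any $P(x)$ at distance less than $2$, with the types of Table 2.
- For $F\in U_3\setminus(U_1\cup U_2)$, it is any $C(x)$ at distance less than $1$, with the types of Table 2.

Let $\bar F$ be diagonal, let $u\in W_0^{1,\infty}(\Omega;\mathbb R^l)$, and set $F(\xi)=\bar F+\nabla u(\xi)$. For a register $i$ and a label $y$ we define two numbers.

- $\mu_i(y)$ is the measure of the set on which $F$ has a template whose register $i$ is marked by some $x$ with $|x-y|\le1$.
- $\beta_i(y)$ is the measure of the set on which $F$ has a template whose register $i$ has type $B(x)$ for some neighbour $x$ of $y$.

These sets are preimages of semialgebraic sets, hence measurable.

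The following lemma is the central estimate. It shows that a mark forces the presence of type $B$ with almost the same label, whatever $u$ does elsewhere.

**Lemma 5.1.** *Suppose that one entry of register $i$ of $\bar F$ is deep, and that $\int_\Omega h(F)\,d\xi\le\sigma^{100p}$. Let $\mu$ be a number such that either*

*(i) $\sigma^{-2r}\le\mu\le\mu_i(y)$, or*

*(ii) $\mu=1$ and the other entry of register $i$ of $\bar F$ lies at $y$.*

*Then $\beta_i(y)\ge\sigma^{-71}\mu$.*

*Proof. Step 1: reduction to Hessians.* Extend $u$ periodically. Apply the Helmholtz decomposition to each pair of components of $u$ that belongs to a $2\times2$ block. This gives $F=X+E$, where each block of $X-\bar F$ is the Hessian of a periodic function.

By the Calderón–Zygmund inequality, $\|E\|_{L^Q}$ is bounded by a constant times the $L^Q$ norm of the skew parts of the blocks of $F$. These skew parts are $O(1)$ where $F\in U$. Elsewhere $|F|^Q\le h(F)$. Consequently,

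$$\int_\Omega|E|^Q+\int_{\{F\notin U\}}|F|^Q+\int_\Omega(1+|F|+|E|)^4=O(\sigma^{100p}).$$

The exceptional set

$$\mathcal E:=\{|E|>\sigma\}\cup\{F\notin U,\ |F|>\sigma\}$$

therefore has measure $O(\sigma^{100p-Q})$.

Let $X_1,\dots,X_{d+1}$ be the blocks of register $i$ of $X$. For $0\le\eta\le\sigma^{29}$, put

$$M:=X_{d+1}-2\sum_{j=1}^dy_jX_j+(|y|^2-\eta)I.\tag{5.1}$$

Applied to a register $[\alpha,\beta]$, this formula gives $\operatorname{diag}(\ell_y(\alpha)-\eta,\ \ell_y(\beta)-\eta)$. The mean $\bar M$ of $M$ thus has a positive diagonal entry, and Lemma 3.1 applies.

We have $|M|\le O(\sigma^{40})(1+|F|+|E|)$. Hölder's inequality and the choice of $Q$ give

$$|\mathcal E|+\int_{\mathcal E}|M|^2=O(\sigma^{80+100p-Q/2})\le\sigma^{-3r}.\tag{5.2}$$

*Step 2: the sign of $M$ outside $\mathcal E$.* If $F\notin U$, then $|X|\le2\sigma$. The term $|y|^2I$ dominates in (5.1), so $M>0$.

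If $F\in U$, choose a template. Replacing $X$ by the template changes (5.1) by $O(\sigma^{21})$. Set $\delta=\sigma^{27}$. There are three cases for register $i$ of the template.

1. It is idle, or it is marked by a label that is not a neighbour of $y$. By the definition of deep vectors and Lemma 4.1(ii), $\ell_y\ge\sigma^{30}$ on both entries. Hence $M>0$.
2. It has type $B(x)$ for a neighbour $x$ of $y$. The norm bound in this type gives $|M|\le\sigma^{62}$.
3. It has type $A(x)$ for a neighbour $x$ of $y$. By Lemma 4.1(i), both eigenvalues of $M$ are within $\delta$ of $|x-y|^2-\eta$.

In the third case $(\det M)_-\le\delta^2$, and $(\det M)_-=0$ unless $|x-y|^2\le\eta+\delta$. Moreover, $M<0$ and $\det M\ge4\delta^2$ if $|x-y|^2\le\eta-3\delta$.

Let $\omega(t)\le1$ be the measure of the set on which $F$ has a template whose register $i$ has type $A(x)$ with $|x-y|^2\le t$. Lemma 3.1 and (5.2) yield

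$$4\delta^2\big(\omega(\eta-3\delta)-\sigma^{-3r}\big)_++(\det\bar M)_-\le\delta^2\omega(\eta+\delta)+\sigma^{124}\beta_i(y)+\sigma^{-3r}.\tag{5.3}$$

*Step 3: conclusion.* In case (i), we deduce from (5.3) that

$$\omega(t)\le\tfrac14\,\omega(t+4\delta)+\sigma^{70}\beta_i(y)+2\sigma^{-3r}\qquad\text{for }0\le t\le\sigma^{29}-3\delta.$$

Starting at $t=1$, we may iterate this $\lfloor\sigma\rfloor$ times. Hence

$$\mu\le\omega(1)+\beta_i(y)\le4^{-\lfloor\sigma\rfloor}+3\sigma^{70}\beta_i(y)+3\sigma^{-3r}.$$

Since $\mu\ge\sigma^{-2r}$, the claim follows.

In case (ii), take $\eta=\sigma^{29}$. One diagonal entry of $\bar M$ is at least $\sigma^{30}-\eta$, and the other is at most $\delta-\eta$. Thus $(\det\bar M)_-\ge\sigma^{58}$. Since $\delta^2=\sigma^{54}$, (5.3) gives $\beta_i(y)\ge\sigma^{-67}$. □

The rules now pass the mark on to another register.

**Lemma 5.2.** *Let $(i,j,T)$ be one of the rules (4.3), and let the hypotheses of Lemma 5.1 hold. If $i=3$, suppose that no neighbour of $y$ is final. Then at least one of the following is true.*

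*(a) There is a neighbour $x$ of $y$ with $\mu_j(Tx)\ge\sigma^{-\kappa}\mu$.*

*(b) We have $i\in\{1,2\}$, and $F\in U_3\setminus(U_1\cup U_2)$ on a set of measure at least $\sigma^{-\kappa}\mu$.*

*(c) We have $i=4$, and on a set of measure at least $\sigma^{-\kappa}\mu$ the matrix $F$ lies outside $U_1$ and has a template $P(x)$, where $x$ is an initial neighbour of $y$.*

*Proof.* Consider the templates counted in $\beta_i(y)$. The legal ones obey the given rule. By Table 2, the rule can fail only for a template $C(x)$ with $i\in\{1,2\}$, or for a template $P(x)$ with $i=4$.

If neither (b) nor (c) holds, Lemma 5.1 leaves a set of measure at least $\sigma^{-71}\mu/2$ on which register $j$ of some template is marked by $Tx$, with $x$ a neighbour of $y$. These labels $Tx$ have norm at most $\sigma^{21}$. They are therefore covered by at most $\sigma^{22d}$ unit balls centred at such labels. Since $\kappa=72+22d$, one of the centres satisfies (a). □

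Let $x_0$ be the label with level $s_0$ and $c(x_0)=0$, and set $F_0:=C(x_0)$. The levels of $x_0$, $\Phi x_0$, $\Psi x_0$, and $\Phi^2x_0$ are powers of two, so $F_0$ is an integer matrix. Also,

$$h^*(F_0)\le h(F_0)\le3g(F_0)<s_0^{100p}.\tag{5.4}$$

**Proposition 5.1.** *Let $k\ge1$ with $k\notin\mathcal H$. There is $\gamma_k>0$ such that $\nu(Z_k)\ge\gamma_k$ for all $j$ and all $\nu\in\mathcal N^*_j(F_0)$ with $\int h\,d\nu<s_0^{100p}$.*

*Proof.* The set $Z_k$ is closed and $h$ is continuous. By the approximation of laminates recalled in Section 3, it suffices to treat the distribution of $F=F_0+\nabla u$, where $u\in W^{1,\infty}_0(\Omega;\mathbb R^l)$ and $\int_\Omega h(F)<s_0^{100p}$.

Every register of $F_0$ has a deep entry, and every label has level at least $s_0$. The first two hypotheses of Lemma 5.1 therefore hold for all $i$ and $y$. Condition (ii) holds for $i=1$ and $y=x_0$.

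Starting there, we apply Lemma 5.2 repeatedly. Whenever (a) occurs, we continue with $(j,Tx,\sigma^{-\kappa}\mu)$ in place of $(i,y,\mu)$. We group the moves into rounds:

- the first round is $1\to2$;
- the next $k-1$ rounds are $2\to1\to2$;
- round $k+1$ is $2\to4\to3\to4$;
- all later rounds are $4\to3\to4$.

In each round the last move applies $\Phi$ or $\Psi$, and the other moves apply the identity.

*The masses remain large enough.* Suppose that a round starts at level $\sigma$ with $\mu\ge\sigma^{-r}$, as the first one does. By Lemma 4.1(i), the level stays in $[\sigma/2,2\sigma]$ until $\Phi$ or $\Psi$ is applied. Throughout the round,

$$\mu\ge\sigma^{-r}(2\sigma)^{-3\kappa}\ge\sigma^{-r-4\kappa}\ge(\sigma/2)^{-2r}.$$

So condition (i) of Lemma 5.1 holds for every move after the very first one. The next round starts at a level $\sigma^+$ with $\sigma^{1+1/(2N)}\le\sigma^+\le\sigma^2$. Since $r+4\kappa=r(1+1/(2N))$, it starts with $\mu\ge(\sigma^+)^{-r}$.

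*The labels follow the machine.* Passing to a neighbour changes $c$ by at most $3\sigma^{-2}$. The level at least doubles in each round, so these errors sum to $O(s_0^{-2})<\frac14$. After $k$ rounds, $c$ is therefore within $\frac14$ of $c^k$. By (4.1), it then stays within $\frac14$ of the successive configurations of the machine on input $k$. The same is true for all neighbours of the labels that occur.

Since $k\notin\mathcal H$, none of these labels is final, and Lemma 5.2 remains applicable. After round $k+1$ none of them is initial, since instruction $0$ is never revisited.

*The process must stop.* If (a) always occurred, then $F$ would have templates with marks of arbitrarily large level on sets of positive measure. A mark of level $s$ implies $|F|\ge s^{40}/2-3$. This contradicts $\nabla u\in L^\infty$.

Hence (b) or (c) occurs. Both are impossible after round $k+1$, and (c) can occur only in that round, with $|c(x)-c^k|_\infty\le\frac14$. In either case $F\in Z_k$ on a set of measure at least $\sigma^{-2r}$, where $\sigma\le s_0^{2^k}$ is the level at which the round started. We may take $\gamma_k=s_0^{-2^{k+1}r}$. □

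## 6. Proofs of Theorems A and B

*Proof of Theorem A.* Let $V=h^*(F_0)$, and let $\chi_k$ be the characteristic function of $Z_k$. Define

$$V_{k,j}:=\inf\Big\{\int\big(h-\tfrac12\chi_k\big)\,d\nu:\ \nu\in\mathcal N^*_j(F_0)\Big\}.$$

This is a finite-dimensional semialgebraic problem whose defining formula can be written down from $k$ and $j$. Thus $V_{k,j}$ is an algebraic number that can be computed from $k$ and $j$. We claim that

$$k\notin\mathcal H\quad\Longleftrightarrow\quad V_{k,j}<V\ \text{ for some }j.\tag{6.1}$$

If $k\in\mathcal H$, Proposition 4.1 gives $h-\frac12\chi_k\ge h^{rc}\ge h^*$. Since $\int h^*\,d\nu\ge h^*(F_0)$ for all $\nu\in\mathcal N_j^*(F_0)$, we obtain $V_{k,j}\ge V$ for all $j$.

If $k\notin\mathcal H$, use (5.4) to choose $j$ and $\nu\in\mathcal N^*_j(F_0)$ with

$$\int h\,d\nu<\min\{V+\gamma_k/2,\ s_0^{100p}\}.$$

Proposition 5.1 gives $V_{k,j}\le\int h\,d\nu-\gamma_k/2<V$. This proves (6.1).

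Given arbitrarily good rational approximations of $V$, we can now decide whether $k\in\mathcal H$. We run the machine on input $k$, and in parallel we search for $j$ with $V_{k,j}<V$. By (6.1), exactly one of the two procedures terminates. Hence $\mathcal H$ is computable from $V$, and $V$ is not computable.

Conversely, $V$ is the limit of the computable decreasing sequence $h_j^*(F_0)$. It is therefore computable from the halting problem.

Apply Lemma 3.2(ii) to $h$, and translate the argument of the resulting polynomial by the integer matrix $\iota F_0$. Multiply by a large positive integer $\lambda$ and add a large integer $\lambda'$. This gives an integer polynomial $f\ge1+|\cdot|^p$ with

$$f^{qc}(0)=\lambda h^{qc}(F_0)+\lambda',\qquad f^{rc}(0)=\lambda h^{rc}(F_0)+\lambda'.$$

This proves the theorem. □

*Proof of Corollary 2.1.* Algebraic numbers are computable, so both envelope values are transcendental. Dacorogna's formula [Da, Chapter 6] expresses $f^{pc}(0)$ as an infimum over convex combinations of a fixed finite number of matrices, subject to polynomial constraints. Hence $f^{pc}(0)$ is algebraic, which proves (i).

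The sequence $f_j^*(0)$ is computable and decreases to $f^*(0)$. Together with listed lower bounds whose supremum is $f^*(0)$, it would make this number computable. This proves (ii).

If (iii) failed, the numbers $f_j^*(0)-\varepsilon_j$ would, from some index on, be computable lower bounds converging to $f^*(0)$. This contradicts (ii). □

*Proof of Theorem B.* Let $\tilde h:=g+\pi_1\in\mathcal M$, so that $\tilde h\ge h$. For $k\ge1$, let $y$ be the label with level $\sigma=s_0^k$ and $c(y)=c^k$. Set $G_k:=P(y)$. This is a rational matrix, computable from $k$, with $\sigma\le|G_k|\le\sigma^{41}$. We show that

$$\tilde h^{rc}(G_k)\le2g(G_k)\quad\text{if }k\in\mathcal H,\qquad\tilde h^{qc}(G_k)\ge g(G_k)^2\quad\text{if }k\notin\mathcal H.\tag{6.2}$$

The first estimate follows from Lemma 4.2, since $\tilde h=g$ on $\mathcal L$.

For the second, let $k\notin\mathcal H$ and suppose that $F=G_k+\nabla u$ satisfies $\int_\Omega\tilde h(F)<\sigma^{90p}$. The energy hypothesis of Lemma 5.1 then holds for all labels of level at least $\sigma/2$. Registers 3 and 4 of $G_k$ have deep entries, and condition (ii) of that lemma holds for register 4 and the label $y$.

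We repeat the argument of Proposition 5.1 using only the rounds $4\to3\to4$. Since $\nabla u$ is bounded, alternative (c) of Lemma 5.2 must occur, and it can occur only in the first move. Thus $F\notin U_1$ and $|F|\ge\sigma$ on a set of measure at least $\sigma^{-\kappa}$. It follows that

$$\int_\Omega\tilde h(F)\ge\sigma^{Q-\kappa}>\sigma^{90p},$$

a contradiction. Hence $\tilde h^{qc}(G_k)\ge\sigma^{90p}\ge g(G_k)^2$, which proves (6.2).

Enlarge $m_0$ if necessary. Lemma 3.2(ii) gives an integer polynomial $\tilde f\ge1+|\cdot|^p$ with $\tilde f^*\circ\iota=\lambda\tilde h^*+\lambda'$ for positive integers $\lambda,\lambda'$.

Suppose that $\Lambda$ and $c$ as in the theorem exist. Since $g(G_k)\to\infty$, (6.2) shows that for all sufficiently large $k$,

$$k\in\mathcal H\quad\Longleftrightarrow\quad\Lambda(\iota G_k)^2<g(G_k)^3.$$

This would make $\mathcal H$ decidable, a contradiction. □
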